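# Optimal Regret for Online Control under Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of a known linear system with adversarial disturbances and convex costs, when states and inputs must stay in a convex set in every round. Existing $\sqrt T$ guarantees compare with linear policies that are safe under all possible disturbances. This excludes nonlinear controllers, as well as policies that take no risk on the disturbances that actually occur. We remove both restrictions and determine the minimax regret.

Let $\gamma$ be the relative margin by which the constraints can be met. Against $N$ arbitrary policies, the minimax regret is $\Theta(\sqrt{T\log N/\gamma})$. Against a norm-bounded affine class with $d$ parameters, it is
$$\widetilde\Theta\Big(\sqrt{T/\gamma}+\min\{d,T^{2/3}\}/\gamma\Big).$$
Both rates are capped at $T$. The second term is a cost of safety itself: in high dimension it raises the regret exponent from $1/2$ to $2/3$. The upper bounds follow from a deterministic reduction that makes an online learner safe by keeping a small, adjustable share of the state under a backup controller.

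## 1 Introduction

Online non-stochastic control evaluates a controller against the best policy in hindsight, with no statistical model of the environment (Agarwal et al., 2019). In round $t$ the learner observes the state $x_t\in\mathbb R^{d_x}$ and picks an input $u_t\in\mathbb R^{d_u}$. Write $z_t=(x_t,u_t)$ and $F=[A\ B]$. A convex cost $c_t$ is then revealed, the learner pays $c_t(z_t)$, and
$$x_{t+1}=Fz_t+w_t,\qquad w_t\in\mathcal W .$$
The matrix $F$ and the set $\mathcal W$ are known.

Physical systems also impose a constraint set $\mathcal Z$. We call a controller *safe* if $z_t\in\mathcal Z$ for all $t\ge1$ and all disturbance sequences in $\mathcal W$.

### 1.1 Safety and Admissible Comparators

Let $z_t^\pi$ be the trajectory of a deterministic causal policy $\pi$, started at $x_1$ and driven by the realized disturbances. The regret is
$$\mathrm{Reg}_T(\pi)=\sum_{t=1}^T c_t(z_t)-\sum_{t=1}^T c_t(z_t^\pi).$$

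A safe learner cannot compete with every policy that happens to satisfy the constraints. Take $x_{t+1}=u_t+w_t$, $\mathcal Z=[-1,1]^2$, $\mathcal W=[-\frac12,\frac12]$ and cost $-u$. Safety forces $u_t\le\frac12$. Yet if all disturbances vanish, the policy $u\equiv1$ violates nothing.

To exclude such gambles, call a set $\mathcal S\subseteq\mathcal Z$ *viable* if, for every $z\in\mathcal S$ and $w\in\mathcal W$, some input $u$ has $(Fz+w,u)\in\mathcal S$. The following fact is classical (Bertsekas, 1972).

**Proposition 1.** *If $\mathcal Z$ is compact and convex, there is a largest viable set $\mathcal C$, and it is compact and convex. A trajectory lies in $\mathcal C$ if and only if some safe controller produces it on the same disturbances.*

We call $\pi$ *admissible* if $z_t^\pi\in\mathcal C$ for all $t\le T$ on the realized disturbances. Thus a policy is admissible exactly when a safe controller could have behaved as it did.

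### 1.2 Worst-case Benchmarks and the Conservatism Issue

Li et al. (2021) obtain safety and $\widetilde O(\sqrt T)$ regret under affine constraints, and Jiang et al. (2025) treat convex constraints. Both assume that a strictly safe linear controller exists. Both compete with linear policies that are safe for *every* disturbance sequence.

This benchmark is conservative in two ways. First, optimal constrained controllers are generally nonlinear (Bemporad et al., 2002). Second, the best admissible linear policy can beat the best safe linear policy by $\Omega(T)$. For example, let $x_{t+1}=w_t\in[-1,1]$ and require $|u|\le\frac12$. The policy $u=Kx$ is safe only if $|K|\le\frac12$. When $w_t\equiv\frac12$ and the cost is $-u$, the gain $K=1$ is admissible and earns twice as much.

Other work relaxes different parts of the problem. Liu et al. (2023) tolerate constraint violations. Nonhoff et al. (2026) enforce the constraints, but their dynamic regret bound grows linearly with $\sum_t\|w_t\|$. Xu (2026) and Hebbar et al. (2026) enlarge the comparator class in unconstrained control, and the latter name state and input constraints as an open direction. To our knowledge, the following question has remained open:

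> What is the optimal regret of a safe controller against nonlinear policies, and against all admissible policies of a given class?

### 1.3 Our Contributions and Techniques

We answer this question up to constants for finite classes, and up to logarithmic factors for affine classes. Table 1 gives the rates. The only controllability or stability condition that we place on the system is a feasibility margin.

| Reference | Policy class | Comparators | Regret |
|---|---|---|---|
| Li et al. (2021); Jiang et al. (2025) | linear | safe | $\widetilde O(\sqrt T)$ |
| Theorems 2 and 4 | any $N$ policies | admissible | $\Theta(\sqrt{T\log N/\gamma})$ |
| Theorems 3 and 4 | affine, $d$ parameters | admissible | $\widetilde\Theta(\sqrt{T/\gamma}+\min\{d,T^{2/3}\}/\gamma)$ |

*Table 1: Regret of controllers that never violate the constraints. Lipschitz constants, diameters and $\|F\|$ are treated as constants.*

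The main difficulty is that admissibility is revealed online. The learner may have to abandon a policy abruptly, at a state where it has almost no control authority. We write the state as a mixture of the proposed trajectories, the abandoned ones, and a *reserve* run by a backup controller. A reserve of weight $r$ can transfer mass of order $\gamma r$ per round, including into itself. It can therefore stay small and grow geometrically when needed. An entropy-like potential converts this growth into a price per unit of abandoned mass.

Each of our learners gains negative regret when it abandons a policy, and this pays the price. The lower bound shows that the same geometric growth can give great value to a tiny amount of foresight.

### 1.4 Assumptions

Norms are Euclidean for vectors and spectral for matrices. The unit ball is $\mathbb B$, the projection onto $\mathcal C$ is $\Pi_{\mathcal C}$, and $\kappa=1+\|F\|$. We take $T\ge2$.

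**Assumption 1 (bounded constraints).** $\mathcal Z$ is compact and convex, with diameter at most $D$.

**Assumption 2 (Lipschitz costs).** Each $c_t$ is convex and $G$-Lipschitz on $\mathbb R^{d_x+d_u}$.

**Assumption 3 (margin).** For some $\rho>0$, a known deterministic causal *backup controller* keeps $z_t\in\mathcal Z$ for all $t$, starting from $x_1$, under all disturbances in $\mathcal W+\rho\mathbb B$.

Set $\gamma=\rho/D$. The states that the backup can reach contain a ball of radius $\rho$, so $\gamma\le\frac12$. The pairs that it can visit form a viable set, so they lie in $\mathcal C$.

Let $\mathcal X=\{x:(x,u)\in\mathcal C\text{ for some }u\}$, and call any such pair a *lift* of $x$. Our algorithms access $\mathcal C$ through projections and lifts. The set $\mathcal C$ can be hard to compute. The upper bounds also hold with any compact convex viable set that contains the backup's trajectories, with admissibility defined by that set.

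### 1.5 Paper Outline

Section 2 presents the reduction and treats finite classes. Section 3 treats affine classes, and Section 4 gives the lower bounds. Section 5 has applications and Section 6 concludes. Proofs are in the appendices.

## 2 The Reduction Mechanism and General Policy Classes

### 2.1 A Brief Review of Safety Filters

A safety filter replaces a proposed input by the nearest one that preserves viability (Wabersich and Zeilinger, 2021). This alone does not control regret. If $x_{t+1}=2u_t$ and $0\le u\le x\le1$, the input $u=0$ is viable, but it leaves the state at zero forever.

Interpolation-based control writes the state as a convex combination of points from invariant sets and mixes their inputs (Nguyen et al., 2013). We use this representation, with a rule for moving the weights whose total cost we can bound.

### 2.2 The Reduction Mechanism for Enforcing Constraints

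Before round $t$, a learner proposes points $\bar z_t^i=(\bar x_t^i,\bar u_t^i)\in\mathcal C$ for $i\in[N]$, and a distribution $p_t$ on $[N]$. The points need not obey the dynamics. Fix $\lambda\in(0,1]$ and put
$$\theta=\frac\gamma4,\qquad \eta=\frac{\lambda\gamma}{64},\qquad L=\frac{16}{\gamma}\Big(2+\ln\frac2\lambda\Big).$$

The *defect* of index $i$ is $e_t^i=F\bar z_t^i+w_t-\bar x_{t+1}^i$. The index is *intact* at time $t$ if $\|e_t^i\|\le\lambda\rho/4$, and *broken* otherwise. The abandoned mass is
$$\mu_t=\sum_{i\text{ broken}}p_t(i)+\sum_{i\text{ intact}}\big(p_t(i)-p_{t+1}(i)\big)_+ .$$

The controller keeps nonnegative weights $a_t(i)\le p_t(i)$, $b_t$ and $r_t$, of total mass one, such that
$$x_t=\sum_i a_t(i)\,\bar x_t^i+b_t\,o_t+r_t\,y_t. \tag{1}$$
Here $o_t\in\mathcal X$ collects the abandoned trajectories, and $y_t$ is the state of a simulated backup.

**Algorithm 1 (safety layer).** Start with $a_1=0$, $b_1=0$, $r_1=1$ and $o_1=y_1=x_1$. In round $t$:

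1. Let $\hat o_t$ be a lift of $o_t$, and let $\hat y_t$ pair $y_t$ with the backup's input. Play the input of
$$z_t=\sum_i a_t(i)\,\bar z_t^i+b_t\,\hat o_t+r_t\,\hat y_t .$$
2. Observe $w_t$ and the next proposal. Set $a'(i)=\min\{a_t(i),p_{t+1}(i)\}$ for intact $i$, and $a'(i)=0$ for broken $i$.
3. Set $b'=b_t+\sum_i(a_t(i)-a'(i))$. Let $o_{t+1}$ be the weighted average of $F\hat o_t+w_t$ and the points $F\bar z_t^i+w_t$, with weights $b_t$ and $a_t(i)-a'(i)$. If $b'=0$, set $o_{t+1}=x_1$.
4. Rebalance:
$$(a_{t+1},b_{t+1},r_{t+1})=\begin{cases}(a',\ b'-\theta r_t,\ (1+\theta)r_t)&\text{if } b'>r_t\quad\text{(grow)},\\ (a'+\theta(p_{t+1}-a'),\ (1-\theta)b',\ (1-\theta)r_t)&\text{if } b'\le r_t,\ r_t>\lambda\quad\text{(release)},\\ (a',\ b',\ r_t)&\text{otherwise}\quad\text{(hold)}.\end{cases}$$
5. Define $y_{t+1}$ by (1), and give it to the backup as its next state.

**Theorem 1.** *Under Assumptions 1 and 3, for all proposals and all disturbances in $\mathcal W$, Algorithm 1 keeps $z_t\in\mathcal C$ and satisfies*
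$$\sum_{t=1}^T\Big\|z_t-\sum_i p_t(i)\bar z_t^i\Big\|\le D\Big(4\lambda T+L+L\sum_{t<T}(\mu_t-\eta)_+\Big).$$

After round $T$ the controller can keep playing lifts, so it is safe.

### 2.3 Application to Finite Policy Classes

Given $N$ policies, we simulate each one on the observed disturbances, as in counterfactual tracking (Xu, 2026). We propose $\bar z_t^\pi=\Pi_{\mathcal C}[z_t^\pi]$. Let $\beta_t(\pi)\in\{0,1\}$ indicate that $\pi$ is broken at time $t$, with $\beta_T=0$. Starting from uniform weights, update
$$p_{t+1}(\pi)\propto p_t(\pi)\big(1-\eta\ell_t(\pi)-\eta L\beta_t(\pi)\big),\qquad \ell_t(\pi)=\frac{c_t(\bar z_t^\pi)-\min_{\pi'}c_t(\bar z_t^{\pi'})}{GD}. \tag{2}$$

**Theorem 2.** *Under Assumptions 1–3, run Algorithm 1 with (2) and $\lambda=\min\{\frac12,4\sqrt{\ln(eN)/(\gamma T)}\}$. The controller is safe. For every policy $\pi$ in the class,*
$$\sum_{t=1}^T c_t(z_t)-\sum_{t=1}^T c_t(\bar z_t^\pi)\le 36\,GD\sqrt{\frac{T\ln(eN)}{\gamma}}+4GDL\,V_\pi ,$$
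*where $V_\pi$ is the number of rounds with $z_t^\pi\notin\mathcal C$. For admissible $\pi$, the left side is $\mathrm{Reg}_T(\pi)$ and $V_\pi=0$.*

**Remark 1.** The policies need not be stable or continuous. A policy that leaves $\mathcal C$ occasionally still provides a benchmark, at an extra cost of $O(GD\log T/\gamma)$ per such round.

## 3 Affine Policy Classes

### 3.1 A Brief Review of Disturbance-based Parametrizations

Efficient online control relies on policies whose trajectories are affine in a parameter, such as disturbance-action controllers (Agarwal et al., 2019). We call a family indexed by $M\in\mathbb R^d$ an *affine class* if its trajectories have the form
$$z_t(M)=z_t^0+J_tM,\qquad \|J_t\|\le D,$$
where $z_t^0$ and $J_t$ are known before round $t$. The norm bound can be met by enlarging $D$. Our comparator set is
$$\mathcal M=\{M\in\mathbb B:\ \operatorname{dist}(z_t(M),\mathcal C)\le D/T\text{ for all }t\le T\}.$$
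It contains every admissible $M\in\mathbb B$, and it is known only in hindsight. Applying Section 2 to a net of parameters would take exponential time and put a factor $\sqrt d$ on the leading term. We avoid both.

### 3.2 Efficient Algorithms for Affine Classes

We let a base learner work outside the feasible set, project once per round, and feed back the projection direction. This device comes from constraint reductions in online learning (Cutkosky and Orabona, 2018; Zhao et al., 2025). Here the projected points do not form a trajectory, so we pass them through Algorithm 1.

**Algorithm 2.** Fix a tolerance $\varepsilon$. In round $t$:

1. Obtain $M_t$ from the base learner. Propose the single point $\bar z_t=\Pi_{\mathcal C}[z_t(M_t)]$ to Algorithm 1.
2. If $\|z_t(M_t)-\bar z_t\|\le\varepsilon D$, call the round *regular*. Return $g_t=J_t^\top\nabla c_t(z_t(M_t))/(GD)$ to the base learner, using any subgradient.
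3. Otherwise call it a *cut round*. Return $h_t=J_t^\top n_t/D$, where $n_t$ is the unit vector along $z_t(M_t)-\bar z_t$.

**Gradient base learner.** Start from $M_1=0$. Set $M_{t+1}=M_t-\alpha g_t$ after a regular round, and $M_{t+1}=M_t-\frac\varepsilon2h_t$ after a cut round. Use
$$\lambda=\frac1\gamma\Big(\frac{\kappa^2\ln T}{T}\Big)^{1/3},\qquad \varepsilon=\frac{\lambda\gamma}{8\kappa},\qquad \alpha=\frac{\varepsilon^2}{24L}.$$

**Centroid base learner.** Start from $P_1=2\mathbb B$ and $\xi_1=0$. Let $M_t$ be any point within $1/T$ of the mean of the density proportional to
$$\mathbf 1\{M\in P_t\}\exp\Big(-\frac1\tau\Big(\frac{\|M\|^2}{2\alpha}+\langle \xi_t,M\rangle\Big)\Big). \tag{3}$$
After a regular round, add $g_t$ to $\xi_t$. After a cut round, intersect $P_t$ with $\{M:\langle h_t,M-M_t\rangle\le-1/T\}$. If $P_t$ contains no ball of radius $1/T$, then $\mathcal M$ is empty (Appendix B) and we output $0$. Use
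$$\lambda=\frac1{\sqrt{\gamma T}}+\frac{40\kappa}{\gamma T},\qquad \varepsilon=\frac3T,\qquad \alpha=\frac{\lambda\gamma}8,\qquad \tau=9L .$$

Hazan et al. (2018) also cut an exponential-weights distribution at its mean, and Gaussian priors are known to reproduce gradient descent (van der Hoeven et al., 2018). In (3), the step size $\alpha$ and the temperature $\tau$ are tuned separately. This makes the dependence on $d$ additive.

If $\lambda>1$ or $T<256$, we simply run the backup.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 2 is safe. For every $M\in\mathcal M$:*

*(a) the gradient base learner gives*
$$\mathrm{Reg}_T(M)=O\big(GD\,(\kappa T)^{2/3}(\ln T)^{1/3}/\gamma\big);$$

*(b) the centroid base learner gives*
$$\mathrm{Reg}_T(M)=O\Big(GD\Big(\sqrt{T/\gamma}+(\kappa+d\ln^2T)/\gamma\Big)\Big).$$

**Remark 2.** Each round uses one projection onto $\mathcal C$, one lift and one call to the backup. Log-concave sampling (Lovász and Vempala, 2007) computes all the means to accuracy $1/T$ in $\mathrm{poly}(d,T)$ time, with probability at least $1-1/T$. Safety holds even if the sampler fails.

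## 4 Lower Bounds

**Theorem 4.** *There is a constant $c>0$ with the following property. Let $\gamma\le1/42$, $T\ge2/\gamma$, $N\ge2$ and $d\ge1$. Each bound below holds for some system satisfying Assumptions 1–3 with $G\le\sqrt2$, $D\le7$ and $\|F\|\le2$, and some oblivious random adversary. It applies to the expected regret of every safe controller, randomized or not.*

*(a) Against the best admissible policy in a class of at most $N$ policies, the regret is at least*
$$c\min\{T,\sqrt{T\ln N/\gamma}\}.$$

*(b) Against the best admissible $M\in\mathbb B$ in an affine class with $d$ parameters, the regret is at least*
$$c\min\Big\{T,\ \sqrt{T/\gamma}+\frac1\gamma\min\Big\{\frac d{\ln T},\,T^{2/3}\Big\}\Big\}.$$

Part (a) adapts the block argument used for experts with switching costs (Geulen et al., 2010). In part (b), a small stock grows into a large reward if it is set aside just before a rare event. The learner cannot predict these events, and holding the stock at all times cancels the gain. A comparator of bounded norm can encode many event times, because each needs only a tiny coefficient.

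**Remark 3.** The instance for the second term of (b) has $A=0$, a constant backup input and static linear comparators. It also has $\mathcal C=\mathcal Z$, so admissibility just means satisfying the constraints. A learner allowed to violate them would obtain $O(\sqrt T)$ regret by gradient descent on $M$. The second term is therefore due to safety.

## 5 Applications

### 5.1 Linear Feedback

Let $x_1=0$ and $\|w\|\le\bar w$ on $\mathcal W$. For $\nu\ge1$ and $\zeta\in(0,1)$, call $K$ *stable* if $\|K\|\le\nu$ and $\|(A-BK)^i\|\le\nu(1-\zeta)^i$ for all $i\ge0$.

**Corollary 1.** *Under Assumptions 1–3, given one stable $K_0$, there is a safe controller whose regret against every admissible stable policy $u=-Kx$ is*
$$O\big(d_u^{3/4}\sqrt T+d_xd_u^2\ln^3T\big).$$
*The constant depends only on $\nu,\zeta,\bar w,\rho,G,\|F\|$ and the diameter of $\mathcal Z$.*

This covers the earlier setting. Suppose a stable linear policy always stays at distance $\varepsilon_0$ from the complement of $\mathcal Z$. Extra disturbances of norm $\rho$ move its trajectory by at most $\nu(1+\nu)\rho/\zeta$. It is therefore a backup for any $\rho<\varepsilon_0\zeta/(\nu+\nu^2)$.

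### 5.2 Selecting among Predictive Controllers

Theorem 2 applies to any $N$ model predictive controllers with different horizons, weights or constraint tightenings. Some may be tuned for much smaller disturbances than $\mathcal W$ allows. The learner remains safe and competes with each one that turns out to be admissible.

## 6 Conclusion

We determined the minimax regret of safe online control against admissible policies. For finite classes the rate is tight up to constants in $T$, $N$ and $\gamma$. For affine classes it is tight in $T$, $d$ and $\gamma$, apart from logarithmic factors in the additive term. Our results assume known dynamics, observed states and fully revealed costs. We leave open whether the same benchmark is attainable without these assumptions.

## Appendix A. Omitted Details for the Reduction Mechanism

### A.1 Proof of Proposition 1

Unions of viable sets are viable. So are convex hulls, by linearity of the dynamics, and closures, by compactness of $\mathcal Z$. This gives $\mathcal C$.

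The pairs that a safe controller can visit form a viable set, so they lie in $\mathcal C$. Conversely, take a trajectory in $\mathcal C$. Play its inputs while the disturbances agree with its own, and play lifts afterwards. Viability makes this controller safe. ∎

### A.2 Proof of Theorem 1

**Weights.** Put $q_t=b_t+r_t$ and
$$q'=b'+r_t=\sum_i\big(p_{t+1}(i)-a'(i)\big).$$
Each case of step 4 preserves nonnegativity and total mass one, and gives $a_{t+1}\le p_{t+1}$. The reserve shrinks only when $r_t>\lambda$. Hence
$$r_{t+1}\ge(1-\theta)r_t,\qquad r_t\ge(1-\theta)\lambda\ge\lambda/2\quad\text{for all }t. \tag{4}$$

**Safety.** We show by induction that $(y_t)$ is a backup trajectory under disturbances in $\mathcal W+\rho\mathbb B$. Suppose this holds through round $t$. Then $\hat y_t\in\mathcal C$, and $z_t\in\mathcal C$ by convexity. By viability and convexity, both $y^+=F\hat y_t+w_t$ and $o_{t+1}$ lie in $\mathcal X$.

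Let $e=\sum_i a'(i)e_t^i$, so that $\|e\|\le\lambda\rho/4$. The dynamics give
$$x_{t+1}=\sum_i a'(i)\bar x_{t+1}^i+b'o_{t+1}+r_ty^++e .$$
Comparing with (1) at time $t+1$ yields $r_{t+1}(y_{t+1}-y^+)=e+\theta v$, where
$$v=\begin{cases}r_t(o_{t+1}-y^+)&\text{(grow)},\\ r_ty^++b'o_{t+1}-\sum_i(p_{t+1}(i)-a'(i))\bar x_{t+1}^i&\text{(release)},\\0&\text{(hold)}.\end{cases}$$
In the release case, $v$ is the difference of two nonnegative combinations of points of $\mathcal X$, each of mass $q'\le2r_t$. Thus $\|v\|\le2r_tD$ in every case. By (4) and $\theta\le\frac18$,
$$\|y_{t+1}-y^+\|\le\frac{\rho/4+2\theta D}{1-\theta}=\frac{3\rho/4}{1-\theta}\le\rho .$$
This completes the induction.

**Tracking.** The vector $z_t-\sum_ip_t(i)\bar z_t^i$ is the difference of two nonnegative combinations of points of $\mathcal C$, each of mass $q_t$. Its norm is at most $Dq_t$. To bound $\sum_tq_t$, define
$$\Phi(q,r)=\frac q\theta\Big(1+\ln\frac qr\Big)\ge0\qquad(q\ge r>0).$$

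Steps 2 and 3 raise $q$ by $q'-q_t\le\mu_t$, because $a_t\le p_t$. The derivative $\partial_q\Phi=(2+\ln(q/r))/\theta$ increases in $q$. At $(q',r_t)$ it is at most $L/4$, by (4). It is also at most $4q'/(\theta\lambda)$, by (4) and the inequality $2+\ln x\le2x$ for $x\ge1$. Since $\mu_t\le\eta+(\mu_t-\eta)_+$ and $\eta=\theta\lambda/16$,
$$\Phi(q',r_t)-\Phi(q_t,r_t)\le\frac{q'}4+\frac L4(\mu_t-\eta)_+ .$$

Step 4 lowers $\Phi$ by at least $q'/2-\lambda$:

- Growing keeps $q'$ fixed and lowers $\Phi$ by $q'\ln(1+\theta)/\theta\ge q'/2$.
- Releasing scales both arguments by $1-\theta$ and lowers $\Phi$ by $\theta\Phi(q',r_t)\ge q'$.
- Holding leaves $\Phi$ unchanged, and in this case $q'\le2\lambda$.

Write $\Phi_t=\Phi(q_t,r_t)$. Since $q_{t+1}\le q'$,
$$q_{t+1}\le4(\Phi_t-\Phi_{t+1})+4\lambda+L(\mu_t-\eta)_+ .$$
Sum over $t<T$ and use $q_1+4\Phi_1=1+16/\gamma\le L$. ∎

### A.3 Proof of Theorem 2

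We have $\ell_t\in[0,1]$. For $\lambda\le\frac12$,
$$\eta(1+L)=\eta+\frac\lambda4\Big(2+\ln\frac2\lambda\Big)\le\frac12,$$
so (2) is well defined. Its normalizer is at most one. Hence $p_{t+1}(\pi)\ge(1-\eta)p_t(\pi)$ for intact $\pi$, and $(\mu_t-\eta)_+\le\langle p_t,\beta_t\rangle$. Theorem 1 and Assumption 2 give
$$\frac1{GD}\sum_t\big(c_t(z_t)-c_t(\bar z_t^\pi)\big)\le\sum_t\langle p_t,\ell_t+L\beta_t\rangle-\sum_t\ell_t(\pi)+4\lambda T+L. \tag{5}$$

The product of the normalizers is at most $\exp(-\eta\sum_t\langle p_t,\ell_t+L\beta_t\rangle)$. It is at least $N^{-1}\prod_t(1-s_t)$, where $s_t=\eta(\ell_t(\pi)+L\beta_t(\pi))\le\frac12$. Now $\ln(1-s_t)\ge-s_t-s_t^2$ and $s_t^2\le\eta^2+\eta L\beta_t(\pi)$. Therefore
$$\sum_t\langle p_t,\ell_t+L\beta_t\rangle-\sum_t\ell_t(\pi)\le\frac{\ln N}\eta+\eta T+2L\sum_t\beta_t(\pi).$$

The defect vanishes when $z_t^\pi$ and $z_{t+1}^\pi$ both lie in $\mathcal C$, so $\sum_t\beta_t(\pi)\le2V_\pi$. As $L\le1/\eta$, the right side of (5) is at most
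$$\frac{64\ln(eN)}{\lambda\gamma}+5\lambda T+4LV_\pi .$$
This proves the claim when $\lambda<\frac12$. Otherwise $T\le8\sqrt{T\ln(eN)/\gamma}$, and the trivial bound $GDT$ suffices. ∎

## Appendix B. Omitted Details for Affine Classes

### B.1 Key Lemma

Fix $M\in\mathcal M$. Let $\mathcal R$ be the set of regular rounds and $V$ the number of cut rounds. Note that $\|g_t\|,\|h_t\|\le1$.

In a cut round, $\langle n_t,z-\bar z_t\rangle\le0$ for all $z\in\mathcal C$. Hence $\langle n_t,z_t(M)-\bar z_t\rangle\le D/T$, and
$$\langle h_t,M_t-M\rangle\ge\varepsilon-1/T. \tag{6}$$

**Lemma 1.** *Suppose $\|M_{t+1}-M_t\|\le s$ for $t\in\mathcal R$, where $\kappa\varepsilon+s\le\lambda\gamma/4$. Then*
$$\frac{\mathrm{Reg}_T(M)}{GD}\le\sum_{t\in\mathcal R}\langle g_t,M_t-M\rangle+3LV+(\varepsilon+4\lambda)T+L .$$

*Proof.* Let $x_t(M)$ be the state part of $z_t(M)$. Since $x_{t+1}(M_t)=Fz_t(M_t)+w_t$, the defect equals
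$$F\big(\bar z_t-z_t(M_t)\big)+\big(x_{t+1}(M_t)-x_{t+1}(M_{t+1})\big)+\big(x_{t+1}(M_{t+1})-\bar x_{t+1}\big).$$
If $t,t+1\in\mathcal R$, its norm is at most $D(\kappa\varepsilon+s)\le\lambda\rho/4$. So the single proposal is broken at most $2V$ times, and Theorem 1 gives
$$\sum_t\big(c_t(z_t)-c_t(\bar z_t)\big)\le GD(4\lambda T+L+2LV).$$
In a regular round, convexity gives $c_t(\bar z_t)-c_t(z_t(M))\le GD(\varepsilon+\langle g_t,M_t-M\rangle)$. In a cut round the same difference is at most $2GD\le LGD$. Add these bounds. ∎

### B.2 Proof of Theorem 3

Safety follows from Theorem 1. Every safe controller has regret at most $2GDT$ against $M$, which settles the cases $\lambda>1$ and $T<256$. In the remaining cases $\lambda\ge T^{-1/2}$, so $L=O(\ln T/\gamma)$.

**Part (a).** From $\lambda\le1$ we get $\kappa\le\sqrt T$, and thus $\varepsilon\ge T^{-1/2}/8\ge2/T$. By (6), a cut round lowers $\|M_t-M\|^2$ by at least $\varepsilon^2/2-\varepsilon^2/4=\varepsilon^2/4$. A regular round lowers it by at least $2\alpha\langle g_t,M_t-M\rangle-\alpha^2$. Since $\varepsilon^2/(8\alpha)=3L$, telescoping gives
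$$\sum_{t\in\mathcal R}\langle g_t,M_t-M\rangle+3LV\le\frac1{2\alpha}+\frac{\alpha T}2 .$$
Lemma 1 applies with $s=\alpha\le\lambda\gamma/8$. It yields
$$\frac{\mathrm{Reg}_T(M)}{GD}\le\frac{13L}{\varepsilon^2}+6\lambda T=O\Big(\frac{\kappa^2\ln T}{\lambda^2\gamma^3}+\lambda T\Big)=O(\lambda T).$$

**Part (b).** We use two standard facts.

- A density proportional to $\exp(-\|M\|^2/(2\sigma^2)-\langle v,M\rangle)$ on a convex body has covariance at most $\sigma^2I$ (Brascamp and Lieb, 1976).
- A halfspace containing the mean of a log-concave density has mass at least $1/e$ (Lovász and Vempala, 2007).

Let $Z_t$ be the integral of (3), and let $m_t$ be its exact mean. By (6) and $\varepsilon=3/T$, every $P_t$ contains the ball $M+\mathbb B/T$. Also $Z_1\le\mathrm{vol}(2\mathbb B)$. Integrating over that ball gives
$$\tau\ln\frac{Z_{T+1}}{Z_1}\ge-\tau d\ln(2T)-\frac2\alpha-\sum_{t\in\mathcal R}\langle g_t,M\rangle-1. \tag{7}$$

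For fixed $P_t$, view $\tau\ln Z_t$ as a function of $\xi_t$. Its gradient is $-m_t$. Its Hessian is the covariance divided by $\tau$, which is at most $\alpha I$ by the first fact. So in a regular round,
$$\tau\ln\frac{Z_{t+1}}{Z_t}\le-\langle g_t,m_t\rangle+\frac\alpha2,\qquad\|m_{t+1}-m_t\|\le\alpha .$$

In a cut round, $h_t\ne0$ by (6). Since $\|M_t-m_t\|\le1/T$, every retained point $M'$ has $\langle h_t,M'-m_t\rangle\le0$. The second fact gives
$$\tau\ln\frac{Z_{t+1}}{Z_t}\le\tau\ln(1-1/e)\le-\frac\tau3=-3L.$$

Combining these bounds with (7), and replacing $m_t$ by $M_t$, gives
$$\sum_{t\in\mathcal R}\langle g_t,M_t-M\rangle+3LV\le\frac2\alpha+\frac{\alpha T}2+2+9Ld\ln(2T).$$
Lemma 1 applies with $s=\alpha+2/T$, because $\kappa\varepsilon+2/T\le5\kappa/T\le\lambda\gamma/8$. Finally, $2/\alpha\le16\sqrt{T/\gamma}$ and $\lambda T=\sqrt{T/\gamma}+40\kappa/\gamma$. ∎

## Appendix C. Omitted Details for the Lower Bounds

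### C.1 Proof of Theorem 4(a)

Let $k=\lfloor1/(3\gamma)\rfloor$. Take
$$x_{t+1}=x_t+u_t/k,\qquad x_1=0,\qquad\mathcal W=\{0\},\qquad\mathcal Z=[-1,1]^2,\qquad D=3 .$$
The backup $u=-kx$ tolerates disturbances of size $1/k\ge\gamma D$.

Let $E=\min\{\lfloor\log_2N\rfloor,\lfloor T/(4k)\rfloor\}\ge1$ and $n=\lfloor T/(Ek)\rfloor-2\ge T/(4Ek)$. Use $E$ epochs. Each has $2k$ rounds of zero cost, followed by $n$ blocks of $k$ rounds. In each block the cost is $|u|+\chi x$, where $\chi$ is a fresh uniform sign. Leftover rounds have zero cost.

In a block starting at time $t_0$, we have $|x_t-x_{t_0}|\le k^{-1}\sum_{j\in\text{block}}|u_j|$. The learner therefore pays at least $k\chi x_{t_0}$ in the block, which has mean zero.

The class has $2^E$ safe policies. In each epoch, a policy moves to a prescribed point of $\{-1,1\}$ during the free rounds and stays there. A sum of $n$ uniform signs has expected absolute value at least $\sqrt{n/2}$. So the expected regret is at least $Ek\sqrt{n/2}\ge\sqrt{EkT/8}$, which proves (a). ∎

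### C.2 Proof of Theorem 4(b)

Take $E=1$ above, with the affine class $u_t=\frac M2\mathbf 1\{t\le2k\}$ and any further parameters unused. This gives the term $\sqrt{T/\gamma}$.

For a small constant $c_0$, set
$$P=\big\lfloor c_0\min\{\gamma T,\ T^{2/3},\ d/\ln T\}\big\rfloor .$$
If $P=0$, the claimed bound is $O(\sqrt{T/\gamma}+1/\gamma)=O(\sqrt{T/\gamma})$, and we are done. Otherwise it suffices to build a second instance with regret $\Omega(P/\gamma)$.

**System.** Put $\omega=42\gamma\le1$. The input is $(u^1,u^2,u^3)$. The state consists of two scalars $x^1,x^2$ and a signal $(f,g,a,\varphi)\in\mathbb R\times\mathbb R\times\mathbb R^3\times\mathbb R^d$. The dynamics are
$$x^1_{t+1}=u^1_t,\qquad x^2_{t+1}=u^2_t,$$
and the next signal equals the disturbance. Disturbances in $\mathcal W$ act only on the signal. They satisfy $f,g\in[0,1]$, $a\in[0,1]^3$ and $\|\varphi\|\le1$.

The set $\mathcal Z$ requires $x^1,x^2,u^2,u^3\in[0,1]$, $u^1\in[0,\omega]$, a signal of norm at most $3$, and
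$$u^1\le2x^1+f,\qquad x^1\le\omega u^3,\qquad u^2\le(1+\omega)x^2+\min\{g,\ x^1/\omega\}. \tag{8}$$
It is convex, with diameter at most $D=7$. The input $(0,0,1)$ is feasible at every successor state, so $\mathcal C=\mathcal Z$.

Start from $x^1=\omega/2$ and $x^2=\frac12$. The constant input $(\omega/2,\frac12,1)$ is a backup for $\rho=\omega/6=\gamma D$. Indeed, it keeps $|x^1-\omega/2|\le\rho$, $|x^2-\frac12|\le\rho$ and $f,g\ge-\rho$. The range constraints then hold, and (8) follows from
$$\tfrac\omega2\le\omega-3\rho,\qquad\tfrac\omega2+\rho\le\omega,\qquad(2+\omega)\rho\le\tfrac\omega2 .$$

The policy class is $u=a+(\langle M,\varphi\rangle,0,0)$. It is affine, with $\|J_t\|\le\sqrt2$.

**Adversary.** Let $h\ge0$ be the least integer with $2^h\ge\omega\sqrt P$. Put
$$m=\lfloor1/\omega\rfloor,\qquad\sigma=\omega2^{-h},\qquad n=12m2^h\le\max\{12/\omega,\ 24\sqrt P\}.$$
For small $c_0$ we have $1+3nP\le T$.

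There are $n$ nonnegative unit vectors in dimension $O(\ln n)$ with pairwise inner products at most $1/32$. To obtain them, draw $n$ random words of length $\ell$ over $128$ letters and normalize their one-hot encodings. By Hoeffding's inequality, a given pair fails with probability at most $\exp(-2\ell(3/128)^2)$. So $\ell=O(\ln n)$ suffices.

The adversary runs $P$ blocks. Each block has its own copy of these vectors on its own coordinates of $\varphi$. For small $c_0$, the copies fit in $\mathbb R^d$. Rounds have the following types.

| Type | $f$ | $g$ | $a$ | $\varphi$ | Cost |
|---|---|---|---|---|---|
| idle | 0 | 0 | $(0,0,1)$ | 0 | 0 |
| $j$-th watch | 1 | 0 | $(0,0,1)$ | $j$-th vector of the block | 0 |
| audit | 0 | 0 | $(0,0,2^{-h}/32)$ | 0 | $u^3+x^2$ |
| $i$-th growth | 0 | 0 | $(2^i\sigma,0,1)$ | 0 | 0 |
| gate | 0 | 1 | $(0,1,1)$ | 0 | 0 |
| payout | 0 | 0 | $(0,1,1)$ | 0 | $-x^2$ |

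A block starts with its first watch round. After each watch round, the adversary tosses an independent coin with heads probability $1/n$.

- On tails, an audit follows, and then the next watch round. The block ends after $n$ tails.
- On heads, $h$ growth rounds, one gate round and $m$ payout rounds follow. Then the block ends.

A block lasts at most $2n+h+1+m\le3n$ rounds. Round 1 and all leftover rounds are idle.

**Cost of the learner.** In a watch round, let $Q=u^1/\omega+u^2\ge0$. This value is chosen before the coin is revealed. On tails, (8) makes the audit cost at least $Q$.

On heads, $x^1$ and $x^2$ at most double in each growth round. Just after the gate, therefore, $x^2\le2^{h+1}Q$. During the payout, $x^2$ grows by a further factor of at most $(1+\omega)^m\le3$. The total reward is at most $6m2^hQ=nQ/2$.

Each watch round thus leads to a conditional expected cost of at least $(1-1/n)Q-Q/2\ge0$. The learner's expected total cost is nonnegative.

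**Cost of the comparator.** Let $M$ be $\sigma$ times the sum of the watch vectors that were followed by heads. There is at most one per block, so $\|M\|^2\le P\sigma^2\le1$. This policy is admissible, as we check by type of round.

- In a watch round, $0\le u^1\le\sigma\le\omega$ and $f=1$. Moreover, $u^1=\sigma$ before heads and $u^1\le\sigma/32$ before tails.
- In an audit, $x^1\le\sigma/32=\omega u^3$ and $x^2=0$.
- In the $i$-th growth round, $u^1=2^i\sigma=2x^1\le\omega$.
- At the gate, $x^1=\omega$ and $g=1$, which permits $u^2=1$.
- In a payout round, $x^2=u^2=1$.

All remaining constraints hold because $u^1=0$, $u^2=0$ or $u^3=1$, respectively.

In each block the policy pays at most $n2^{-h}/32=3m/8$ in audits. It earns $m$ with probability at least $1-1/e$. Its expected cost per block is therefore at most $-m/4$. The expected regret is at least $Pm/4=\Omega(P/\gamma)$. ∎

## Appendix D. Proof of Corollary 1

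We use the disturbance-action approximation of Agarwal et al. (2019), with geometric weights. Let $H=\lceil\zeta^{-1}\ln T\rceil$ and $R=2\nu^2\sqrt{d_u/\zeta}$. With $w_t=0$ for $t\le0$, consider
$$u_t=-K_0x_t+R\sum_{i=1}^H(1-\zeta)^{(i-1)/2}M^{[i]}w_{t-i}.$$
The parameter $M$ has $d=d_xd_uH$ entries and carries the Frobenius norm.

Under $K_0$, input offsets of norm at most one move $z_t$ by at most $C_0=1+\nu(1+\nu)\|B\|/\zeta$. By Cauchy–Schwarz,
$$\|J_t\|\le D_0:=C_0R\bar w/\sqrt\zeta .$$
Take $D=\max\{D_0,\operatorname{diam}\mathcal Z\}=O(\sqrt{d_u})$.

A stable $K$ generates the same trajectory as $u_t=-K_0x_t+\sum_{i\ge1}N_iw_{t-i}$, where
$$N_i=(K_0-K)(A-BK)^{i-1},\qquad\|N_i\|\le2\nu^2(1-\zeta)^{i-1}.$$
Set $M^{[i]}=N_i(1-\zeta)^{-(i-1)/2}/R$ for $i\le H$. Then $\|M\|\le1$. The discarded terms move $z_t$ by at most $D_0(1-\zeta)^H\le D/T$.

So if $K$ is admissible, then $M\in\mathcal M$, and their total costs differ by at most $GD$. Theorem 3(b) with $\gamma=\rho/D$ gives the claim. ∎
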